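\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Dd}{\mathcal{D}}

\begin{document}

\title{The Bandwidth of Two-Round Triangle Finding\\ with One-Sided Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The first sublinear triangle finding algorithm for the CONGEST model, due to Izumi and Le~Gall, sends $\tilde O(n^{2/3})$ bits over each edge of an $n$-node network. It has one-sided error, and it reports a triangle at one of the triangle's own nodes. We observe that with shared randomness it can also be rearranged into two rounds of long messages. We then prove that the exponent $2/3$ is optimal for algorithms with these three features: they need messages of $\Omega((n/\log n)^{2/3})$ bits. We also settle the two other natural output rules, again for two rounds, shared randomness and one-sided error. If any node may report, the bandwidth needed is $\tilde\Theta(\sqrt n)$, both for detecting one triangle and for listing all of them. If every node of a triangle must report, it is $\Theta(n)$. To our knowledge these are the first bandwidth bounds for two-round triangle detection that are tight up to polylogarithmic factors.
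\end{abstract}

%==============================================
\section{Introduction}
%==============================================
\paragraph{Background.}
In the CONGEST model the nodes of an $n$-node graph exchange $O(\log n)$-bit messages with their neighbors in synchronous rounds. Triangle problems isolate the effect of this limit, since unbounded messages would solve them in a single round. Izumi and Le~Gall~\cite{IL17} showed that a triangle can be found in $\tilde O(n^{2/3})$ rounds and that all triangles can be listed in $\tilde O(n^{3/4})$ rounds. Both bounds were later lowered to $\tilde O(n^{1/2})$~\cite{CPZ19} and then to $\tilde O(n^{1/3})$~\cite{CS19}, which is optimal for listing up to polylogarithmic factors~\cite{IL17,PRS18}. These faster algorithms work quite differently. They compute an expander decomposition and route the edges, over many hops, to nodes that may be far from the triangle.

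\paragraph{Triangle finding in few rounds.}
A polynomial lower bound on the number of CONGEST rounds for triangle detection would imply new circuit lower bounds~\cite{EFFKO22}. A more accessible question is to fix the number of rounds and ask for the \emph{bandwidth} $B$, the number of bits per message. For one round the answer is known: the bandwidth must be at least linear in the maximum degree~\cite{ACKL20,FGKO18}. Assadi and Sundaresan~\cite{AS25} proved that $\Omega(\log\log n)$ rounds are needed at logarithmic bandwidth. Danieli and Waizer~\cite{DW26} raised this to $\Omega(\log n/\log(B\log n))$ rounds for every $B\le n^{o(1)}$.

These results do not determine the bandwidth even for two rounds. The instance in~\cite{DW26} is a triangle with trees of degree $d$ attached, and the analysis needs $d\gg B^2$. Two full levels of the trees force $d=O(\sqrt n)$, which confines the argument to $B=O(n^{1/4})$. No analysis of such instances can go beyond $\tilde O(\sqrt n)$, because that bandwidth lets every node send its whole neighborhood.

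\begin{table}[tb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline\hline
Who must report & Upper bound & Lower bound\\ \hline\hline
Any node (detection or listing) & $O(\sqrt n\log^3 n)$ (Theorem~\ref{th:listing}) & $\Omega(\sqrt n)$ (Theorem~\ref{th:others})\\ \hline
Some node of a triangle & $O((n\log n)^{2/3})$ (\cite{IL17}, Theorem~\ref{th:finding}) & $\Omega((n/\log n)^{2/3})$ (Theorem~\ref{th:main})\\ \hline
Every node of a triangle & $n$ (trivial) & $\Omega(n)$ (Theorem~\ref{th:others})\\ \hline\hline
\end{tabular}
\caption{Bandwidth, in bits, of two-round algorithms with shared randomness and one-sided error.}
\label{table}
\end{table}

\paragraph{Technical contribution.}
We ask how far the finding algorithm of~\cite{IL17} can be improved without changing its shape. That algorithm never reports a false triangle, and the node that reports a triangle is one of its three \emph{members}. As published it has logarithmically many adaptive stages, but with shared randomness a small modification brings it down to two rounds of bandwidth $O((n\log n)^{2/3})$ (Theorem~\ref{th:finding}).

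Our main result (Theorem~\ref{th:main}) is that every two-round algorithm with one-sided error in which a member must report needs bandwidth $\Omega((n/\log n)^{2/3})$. The messages may be arbitrary, and may be different on different edges. So the exponent $2/3$, which arises in~\cite{IL17} from balancing two sampling steps, is the true exponent of this problem. In fact one side of the trade-off that is being balanced is itself optimal in this setting, up to logarithmic factors (Proposition~\ref{prop:tradeoff}).

Table~\ref{table} shows the rest of the picture for two rounds and one-sided error. If any node may report, then bandwidth $\tilde O(\sqrt n)$ suffices even for listing, and $\Omega(\sqrt n)$ is needed even for detection. Izumi and Le~Gall noted that fast \emph{listing} requires triangles to be reported by outsiders, the reason being the size of the output. Our bounds show that in two rounds outsiders give a polynomial advantage even when the output is a single bit. Finally, if every member must report, the bandwidth is $\Theta(n)$, as it is for one round.

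The lower bound of Theorem~\ref{th:main} depends on both the output rule and the number of rounds: with one more round the outsider can inform a member, and $\tilde O(\sqrt n)$ bits suffice. All our lower bounds are proved for one-sided error, which is the convention of~\cite{IL17} and includes deterministic algorithms. The bounds in~\cite{FGKO18,AS25,DW26} allow two-sided error, and we leave open whether Theorem~\ref{th:main} extends to that case.

\paragraph{Other related works.}
Our proofs end by exhibiting a second graph in which a node has exactly the same view. This follows the fooling views of Abboud, Censor-Hillel, Khoury and Lenzen~\cite{ACKL20}, and Lemma~\ref{l:forced} is an average-case form of their counting argument. Hiding the relevant neighbors among random ones, as in Lemma~\ref{l:noise}, is standard in this area~\cite{FGKO18,AS25}. Our $\Omega(\sqrt n)$ bound uses a triangle with attached trees, as~\cite{DW26} does. The main theorem needs instances of a different kind, which are dense and full of short cycles. Their construction uses an inclusion--exclusion measure of the type introduced by Shearer~\cite{She85} for the local lemma. Their analysis borrows from the theory of thresholds~\cite{BT87} the device of building one random set from several independent ones.

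%==============================================
\section{Preliminaries}\label{sec:prelim}
%==============================================
\paragraph{Graph-theoretic notations.}
The network is an undirected graph $G$ on a fixed set $V$ of $n$ nodes. The neighborhood of $u$ is $\N(u)$, and $\#(u,v)=|\N(u)\cap\N(v)|$. A \emph{$p$-random} subset of a set contains each element independently with probability $p$. A \emph{uniform} subset is a $\frac12$-random one. Logarithms are binary, $\triangle$ is symmetric difference, and $n$ is assumed large.

\paragraph{Communication model.}
A node initially knows $V$, its own name and the names of its neighbors. All nodes share a random string. In each of two rounds, every node sends a $B$-bit message to each neighbor. Local computation is unrestricted. The \emph{view} of a node consists of its neighborhood and the messages it receives. Once the random string is fixed, we write $m_{u\to v}(N)$ for the first-round message from $u$ to $v$ when $\N(u)=N$.

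We do not assume that $G$ is connected, and this loses no generality. One can attach a fixed path of three new nodes to every node and link the far ends by a path. This creates no triangle, and the original nodes can simulate the new ones for two rounds.

\paragraph{Triangle problems.}
At the end every node accepts or rejects. We consider three problems, all with one-sided error.
\begin{itemize}
\item \emph{Detection.} In a triangle-free graph no node ever accepts. In any other graph, the algorithm succeeds if some node accepts.
\item \emph{Detection by a member.} A node that lies on no triangle never accepts. In a graph with a triangle, the algorithm succeeds if some node accepts.
\item \emph{Membership.} A node that lies on no triangle never accepts. The algorithm succeeds if every node that lies on a triangle accepts.
\end{itemize}
In \emph{finding} an accepting node must also name a triangle, which in \emph{finding by a member} must contain that node. In \emph{listing} every triangle must be named by some node. False triangles may never be named. Almost every fixing of the random string gives a deterministic algorithm that obeys these ``never'' conditions on all graphs on $V$. For the lower bounds it is therefore enough to study such deterministic algorithms on a random input.

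\paragraph{Short messages.}
We need two simple facts. The first says that a short function of a random set hardly notices a few randomly located elements.

\begin{lemma}\label{l:noise}
Let $f\colon 2^U\to\{0,1\}^B$. Let $E$ be a uniformly random $e$-element subset of $U$, and let $z$ be a uniform subset of $E$. For fixed $E$ and $z$, let $d$ be the total variation distance between the laws of $f(S\cup z)$ and $f(S\cup(E\setminus z))$, where $S$ is a uniform subset of $U\setminus E$. Then $\Ex[d]\le 2\sqrt{eB/|U|}$.
\end{lemma}
\begin{proof}
Let $N$ be a uniform subset of $U$. Take an independent random ordering $\sigma$ of $U$, and let $z_i$ indicate whether the $i$-th element is in $N$. The quantities
\[
I(z_i;f(N)\mid \sigma,z_1,\dots,z_{i-1})=1-H(z_i\mid f(N),\sigma,z_1,\dots,z_{i-1})
\]
sum to at most $B$. They are nondecreasing in $i$, by symmetry and because conditioning reduces entropy. Hence $I(N\cap E;f(N)\mid E)\le eB/|U|$. By the inequalities of Pinsker and Jensen, each of the two laws is at expected distance at most $\sqrt{eB/|U|}$ from the law of $f(N)$.
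\end{proof}

For $e=1$ the lemma compares $f(S)$ with $f(S\cup E)$.

For the second fact, let $F\colon 2^Y\to\{0,1\}^\beta$ and $R\subseteq Y$. We say that an element $y$ of a set $\xi\subseteq Y$ is \emph{forced} if $y$ belongs to every $\xi^*\subseteq Y$ with $F(\xi^*)=F(\xi)$ and $\xi^*\triangle\,\xi\subseteq R\cup\{y\}$. Let $\psi(F,R,y)$ be the probability that $y$ is forced when $\xi$ is uniform among the subsets of $Y$ that contain~$y$. Note that $\psi(F,R,y)$ does not depend on whether $y\in R$.

\begin{lemma}\label{l:forced}
$\sum_{y\in R}\psi(F,R,y)\le 2\beta$.
\end{lemma}
\begin{proof}
The sum is twice the expected number of forced elements of $\xi\cap R$, for a uniform $\xi\subseteq Y$. Fix $\xi\setminus R$. If the value $F(\xi)$ has conditional probability $q$, then at most $\log(1/q)$ elements of $R$ are forced. The expectation of $\log(1/q)$ is the conditional entropy of $F(\xi)$, which is at most $\beta$.
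\end{proof}

%==============================================
\section{Upper Bounds}\label{sec:UB}
%==============================================
This section establishes the upper bounds of Table~\ref{table}. Both algorithms use shared randomness and have one-sided error.

\begin{theorem}[adapted from \cite{IL17}]\label{th:finding}
For every constant $\delta>0$, triangle finding by a member can be solved in two rounds with bandwidth $O((n\log n)^{2/3})$ and success probability at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{th:listing}
Triangle listing can be solved in two rounds with bandwidth $O(\sqrt n\log^3n)$ and success probability at least $1-1/n$.
\end{theorem}

\subsection{Finding by a member: Proof of Theorem~\ref{th:finding}}\label{sub:finding}
We use the sample $X$ and the sets $S(j,k)$ of~\cite{IL17}. We drop their recursion, and we add a second sample $X'$ so that their two kinds of lists can be sent in the same round.

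Let $h=n^{1/3}/(\log n)^{2/3}$ and $r=\sqrt{nh}$. The nodes share a $\frac1{10h}$-random set $X\subseteq V$ and an independent $\frac1r$-random set $X'\subseteq V$. They give up if $|X\cup X'|>3n/h$, which has probability $o(1)$. For adjacent nodes $j,k$ define
\[
S(j,k)=\{l\in\N(k)\setminus\{j\} : \N(j)\cap\N(l)\cap X=\emptyset\}.
\]
\begin{enumerate}
\item Each node $k$ sends $\N(k)\cap(X\cup X')$ to all its neighbors, as a bit vector indexed by $X\cup X'$.
\item Each node $k$ sends $S(j,k)$ to each neighbor $j$ with $|S(j,k)|\le r$. Each node $j$ sends the list $L(j)=\{k\in\N(j):S(j,k)\cap X'\ne\emptyset\}$ to all its neighbors, provided that $|L(j)|\le 40r$.
\end{enumerate}
After the first round $k$ knows $S(j,k)$. Node $j$ knows $S(j,k)\cap X'$, because $k$ and every node of $\N(j)\cap X$ have told it their neighbors in $X'$. So the second round can be carried out. The bandwidth is $O(n/h+r\log n)=O((n\log n)^{2/3})$. A node reports any triangle containing it whose edges it has learned.

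Let $\{j,k,l\}$ be a triangle. If $\#(j,l)\ge h$, then with probability at least $1-e^{-1/10}$ the set $X$ contains a common neighbor of $j$ and $l$, and $j$ sees a triangle after one round. Otherwise $l\in S(j,k)$ with probability at least $0.9$. In that case $j$ finds the triangle if $|S(j,k)|\le r$. If instead $|S(j,k)|>r$, then $k\in L(j)$ with probability at least $1-1/e$, and then $l$ finds the triangle unless $|L(j)|>40r$. We have
\[
\Ex|L(j)|\le\frac1r\sum_{k'\in\N(j)}\Ex|S(j,k')|\le\frac1r\sum_{l'\ne j}\#(j,l')\,e^{-\#(j,l')/(10h)}\le\frac{10hn}{er}<4r .
\]
By Markov's inequality the triangle is found with probability at least $0.9(1-1/e)-0.1-o(1)>0.4$. Running a constant number of copies in parallel proves the theorem.

\subsection{Listing with outsiders: Proof of Theorem~\ref{th:listing}}
The idea is a dichotomy for each edge $\{a,b\}$. If most neighbors of $b$ are joined to $a$ by many paths of length two, these neighbors can collect the edges at $a$ and share the work by random partitioning, as in~\cite{DLP12,IL17}. Otherwise $b$ is one of a few exceptional neighbors of $a$, and $a$ can announce all of these.

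Let $s=\sqrt n$, and let $D$ range over the powers of two up to $n$. A node has \emph{class} $D$ if its degree is in $[D,2D)$. Let $\#_D(a,y)$ be the number of nodes of class $D$ in $\N(a)\cap\N(y)$. Call $y$ \emph{$D$-poor for $a$} if $\#_D(a,y)<D/s$. The nodes share independent random subsets of $V$: a $\frac1D$-random set $X_D$ for each $D$, and $D^{-1/2}$-random sets $A_{y,D}$ and $C_{y,D}$ for each $y$ and $D$.
\begin{enumerate}
\item Each node $x$, of class $D$ say, sends $D$ and $\N(x)\cap X_D$ to each neighbor. It also sends each neighbor a fresh $\min\{1,s/|\N(x)|\}$-random subset of the ordered pairs $\{(x,z):z\in\N(x)\}$.
\item Each node $a$ sends to all its neighbors a list $L(a)$. This list contains a neighbor $x$ of class $D$ if some node of $\N(x)\cap X_D$ is $D$-poor for $a$. In addition, each node $x$ of class $D$ sends each neighbor $y$ the set $\N(x)\cap(A_{y,D}\cup C_{y,D})$, together with all the pairs in $A_{y,D}\times C_{y,D}$ that it received in the first round.
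\end{enumerate}
Node $a$ can form $L(a)$ because the first round reveals $\#_D(a,y)$ to it for every $y\in X_D$. Each node reports every triangle whose three edges it has learned.

Let $\{a,b,c\}$ be a triangle in which $b$ has the largest degree, and let $D$ be the class of $b$. Suppose first that at least $D/2$ neighbors of $b$ are $D$-poor for $a$. Then $b\in L(a)$ with probability at least $1-e^{-1/2}$, in which case $c$ reports the triangle. Suppose next that at least $D/2$ neighbors of $b$ are not $D$-poor for $a$. With probability at least $1-e^{-1/2}$, one of them, say $y$, satisfies $(a,c)\in A_{y,D}\times C_{y,D}$. This node learns the edges $\{a,b\}$ and $\{b,c\}$ from $b$. It has at least $D/s$ common neighbors of class $D$ with $a$, and each of them receives $(a,c)$ independently with probability at least $\min\{1,s/(2D)\}$. So $y$ also learns $\{a,c\}$ with probability at least $1-e^{-1/2}$. In both cases the triangle is reported with constant probability.

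The following size bounds all hold with probability $1-n^{-3}$, by Chernoff bounds. First-round messages contain $O(s)$ names. The size of $L(a)$ is at most the sum of $\#_D(a,y)$ over all $D$ and all $D$-poor $y\in X_D$. This is a sum of independent terms, each at most $s$, with total expectation $O(s\log n)$. Hence $|L(a)|=O(s\log n)$. A node $x$ of class $D$ has $O(\sqrt D+\log n)$ neighbors in $A_{y,D}\cup C_{y,D}$, and each of them sent it $O(s/\sqrt D+\log n)$ pairs ending in $C_{y,D}$. Hence $x$ forwards $O(s\log n)$ pairs to $y$. Running $O(\log n)$ copies in parallel, and dropping any message that exceeds these bounds, proves the theorem.

In this analysis the reporting node is a member of the triangle or adjacent to one. A third round of $O(\log n)$ bits therefore suffices for finding by a member.

%==============================================
\section{Lower Bounds}\label{sec:LB}
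%==============================================
We now turn to the main theorem and its two simpler companions.

\begin{theorem}\label{th:main}
Let $\delta>0$ be a constant. Every two-round algorithm for triangle detection by a member, with one-sided error and success probability at least $\delta$, has bandwidth $\Omega((n/\log n)^{2/3})$.
\end{theorem}

\begin{theorem}\label{th:others}
Let $\delta>0$ be a constant. Two-round algorithms with one-sided error and success probability at least $\delta$ need bandwidth $\Omega(\sqrt n)$ for triangle detection and $\Omega(n)$ for triangle membership.
\end{theorem}

For $\sqrt n\le r\le n/\log^2n$, Subsection~\ref{sub:graph} defines a random graph $G_r$ with a distinguished triangle $\{a,b,c\}$. Its distribution is symmetric in these three nodes, and it has the following two properties.

\begin{proposition}\label{prop:unique}
No other triangle of $G_r$ contains $a$, $b$ or $c$. There is a constant $\eta>0$ such that, if $r\le\eta(n/\log n)^{2/3}$, then with probability $1-o(1)$ the graph $G_r$ has no other triangle at all.
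\end{proposition}

\begin{proposition}\label{prop:fool}
Consider a deterministic algorithm with $B_1\ge1$ bits per message in the first round and $B_2$ bits in the second, in which a node that lies on no triangle never accepts. Then $a$ accepts in $G_r$ with probability
\[
O\!\left(\frac{B_1+B_2}{r}+\frac{r\sqrt{B_1\log n}}{n}\right).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $r=\eta(n/\log n)^{2/3}$ and $B_1=B_2=B$. We may assume $B\le r$, so that the second term in Proposition~\ref{prop:fool} is $O(1/\sqrt{\log n})$. By Proposition~\ref{prop:unique}, with probability $1-o(1)$ only $a$, $b$ and $c$ can accept. Hence $\delta\le O(B/r)+o(1)$.
\end{proof}

\subsection{Two simple instances: Proof of Theorem~\ref{th:others}}\label{sub:simple}
All our lower bounds delete the edge $\{b,c\}$ and then repair the graph so that $a$ notices nothing. They use the following notion. Let $Y$ be a set of potential neighbors of $b$, with $c\in Y$ and $a\notin Y$. Fix the neighbors of $b$ outside $Y$ and their first-round messages to $b$, and fix a message $\mu_y$ for each $y\in Y$. The \emph{response function} $F$ maps $\xi\subseteq Y$ to the pair of messages that $b$ sends to $a$ in the two rounds, when $\N(b)\cap Y=\xi$ and each $y\in\xi$ sends $\mu_y$ to $b$ in the first round.

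\paragraph{Detection.}
Let $d=\lfloor\sqrt n/3\rfloor$ and assume $B\le d$. Choose uniformly at random three nodes $a,b,c$, sets $X_a,X_b,X_c$, and a set $X_x$ for each $x\in X_a\cup X_b\cup X_c$. All these sets have size $d$, are disjoint, and avoid $a,b,c$. The graph consists of the triangle $\{a,b,c\}$ and, for each set $X_u$, the edges from $u$ to an independent uniform subset of $X_u$.

Let $F$ be the response function for $Y=X_b\cup\{c\}$ and $\mu_y=m_{y\to b}(\N(y)\cup\{b\})$. Given $F$ and $c$, the set $\xi=\N(b)\cap Y$ is uniform among the subsets containing $c$. Define $\tilde F$ in the same way as $F$, but compute the messages from $a$ and $c$ to $b$ as if the edge $\{a,c\}$ were absent. Then $c$ behaves like any node of $X_b$, so it is uniform in $Y$ given $\tilde F$. Lemma~\ref{l:forced} gives $\Ex[\psi(\tilde F,Y,c)]\le 4B/d$.

Given everything else, the two modified messages are functions of the independent uniform sets $\N(a)\cap X_a$ and $\N(c)\cap X_c$. We apply Lemma~\ref{l:noise} with $(U,E)=(X_a\cup\{c\},\{c\})$ and with $(U,E)=(X_c\cup\{a\},\{a\})$, and obtain
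\[
\Ex[\psi(F,Y,c)]\le 4B/d+4\sqrt{B/d}.
\]
The same holds with $b$ and $c$ exchanged. So with probability $1-O(\sqrt{B/d})$ we can delete $\{b,c\}$ and change $\N(b)\cap X_b$ and $\N(c)\cap X_c$ in such a way that $b$ and $c$ send the same messages to $a$ as before. The new graph is a forest. In it, the node $a$, the nodes $x\in X_a$ and the nodes of their sets $X_x$ all have their old views, so none of them accepts. The same argument covers the parts of the graph attached to $b$ and to $c$, and the unused nodes are isolated. The success probability is therefore $O(\sqrt{B/d})$.

\paragraph{Membership.}
Let $d=\lfloor n/3\rfloor-1$. Keep $a,b,c$, the sets $X_a,X_b,X_c$ and their edges as above. Omit the sets $X_x$, and instead join $X_b$ to $X_c$ by a uniformly random bipartite graph. In $\tilde F$ every $y\in Y$, including $c$, now computes its message from $\{b\}$ together with an independent uniform subset of $X_c$. So the estimates above hold unchanged. With probability $1-O(\sqrt{B/d})$ the node $a$ has the same view in a graph where it lies on no triangle, and it does not accept. This proves Theorem~\ref{th:others}.

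\subsection{The hard graphs: Proof of Proposition~\ref{prop:unique}}\label{sub:graph}
\paragraph{Outline of the construction.}
To fool all three members, each must have about $r\gg B$ neighbors that imitate each of the other two. We call these neighbors \emph{impostors}. An impostor needs about $r$ neighbors of its own, and once $r\gg\sqrt n$ these must come from a common pool. This raises three difficulties.
\begin{itemize}
\item The impostors are forced to be adjacent to each other with density about $r/n$, which would create other triangles. Lemma~\ref{l:trianglefree} avoids these triangles without any effect that a member can see in the first round. This works up to $r\approx n^{2/3}$.
\item An impostor of $c$ at $b$ has about $r^2/n$ common neighbors with $a$, while $c$ itself has only $b$. We hide this difference from $b$ under $\Theta(n)$ padding edges per node. This works while $Br^2/n\ll n$, which again allows $r\approx n^{2/3}$.
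\item The repair attaches impostors to $b$ and detaches others, and these nodes are within distance two of $a$. Lemma~\ref{l:switch} conceals the changes by adjusting the padding.
\end{itemize}

From now on $t=\lceil2\log n\rceil$.

\begin{lemma}\label{l:trianglefree}
Let $\Gamma$ be a graph on $m$ nodes, and suppose that $p_0=4tp\le1$. There is a random subgraph $\Gamma'$ of $\Gamma$ with the following properties.
\begin{itemize}
\item[(i)] The edges of any fixed triangle-free subgraph of $\Gamma$ appear in $\Gamma'$ independently, each with probability $p$.
\item[(ii)] If $mp_0^2+(t+2)p_0\le 1/16$, then $\Gamma'$ is triangle-free with probability at least $1-m^2/n^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Gamma_0$ be a $p_0$-random subset of the edges of $\Gamma$, and let $q=1/(4t)$. Call two edges of $\Gamma_0$ linked if they lie in a common triangle of $\Gamma_0$. The connected components of this relation are the \emph{clusters}. For a cluster $C$ with at most $2t$ edges and a set $K\subseteq C$, put
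\[
w(K)=\sum_{\substack{K\subseteq H\subseteq C\\ H\text{ triangle-free}}}(-1)^{|H\setminus K|}\,q^{|H|}.
\]
If $K$ contains a triangle then $w(K)=0$. Otherwise $w(K)\ge q^{|K|}\bigl(2-(1+q)^{2t}\bigr)\ge0$. By M\"obius inversion, $\sum_{K\supseteq H}w(K)=q^{|H|}$ for every triangle-free $H\subseteq C$. Taking $H=\emptyset$ shows that $w$ is a probability distribution.

If all clusters have at most $2t$ edges, we form $\Gamma'$ by drawing a subset of each cluster independently from $w$. The result is triangle-free. Otherwise we let $\Gamma'$ be a $q$-random subset of $\Gamma_0$. In both cases a triangle-free $H\subseteq\Gamma_0$ is contained in $\Gamma'$ with probability $q^{|H|}$. Thus $\Pr[H\subseteq\Gamma']=p^{|H|}$ for every triangle-free $H\subseteq\Gamma$, which gives (i).

For (ii), suppose that some cluster has more than $2t$ edges. Start a list with one of its edges, and repeat the following step $t$ times: take the earliest listed edge that lies in a triangle of $\Gamma_0$ with an unlisted edge, and append the one or two unlisted edges of such a triangle, in lexicographic order. The positions of the edges taken form a nondecreasing sequence in $\{1,\dots,2t\}$, and there are at most $\binom{3t}{t}\le8^t$ such sequences. At each step, the third node of the triangle is either new (at most $m$ choices, and two new edges) or already seen (at most $t+2$ choices, and at least one new edge). A union bound shows that a large cluster exists with probability at most
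\[
m^2\,8^t\bigl(mp_0^2+(t+2)p_0\bigr)^t\le m^22^{-t}\le m^2/n^2. \qedhere
\]
\end{proof}

\paragraph{Definition of $G_r$.}
Let $\alpha=r/n$ and $p=9\alpha$. Choose three distinct nodes $a,b,c$ uniformly at random. We also use these letters as subscripts, and $i,j,k,l$ range over them. Every other node independently joins one of the following sets. We refer to the outcome, including $a,b,c$, as \emph{the partition}.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
Set & Probability & Role\\ \hline
$X_{ij}$ \ $(i\ne j)$ & $\alpha$ & potential neighbors of $i$ that imitate $j$\\
$Z_{ij}$ \ $(i\neq j)$ & $1/18-\alpha$ & filler for the pools of $i$\\
$Z_{ii}$ & $1/18-2\alpha$ & filler for the pools of $i$\\
$J_j$ & $1/18+2\alpha/3$ & padding for $j$ and its impostors\\
$J_{ij}$ \ $(i\ne j)$ & $1/18+2\alpha/3$ & padding for $X_{ij}$ only
\end{tabular}
\end{center}
The probabilities of these $24$ sets add up to $1$. Define
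\[
X_i=\bigcup_{j\ne i}X_{ij},\qquad P_{ij}=J_j\cup J_{ij},\qquad Q_{il}=Z_{il}\cup\bigcup_{k\notin\{i,l\}}X_{kl}.
\]
A node falls in a given pool $Q_{il}$ with probability $1/18$. Given the partition, we draw the following edges, with all choices made independently.
\begin{itemize}
\item[(E1)] The nodes $a,b,c$ form a triangle. Each $i$ is joined to all of $J_i$ and to a uniform subset of $X_i$.
\item[(E2)] Each node of $X_{ij}$ is joined to a uniform subset of $P_{ij}$. Each node of $Z_{jj}$ is joined to a uniform subset of $J_j$.
\item[(E3)] Each node of $X_{ij}$ is joined to a $p$-random subset of $\bigcup_{l\ne j}Z_{il}$. We also add the graph $\Gamma'$ of Lemma~\ref{l:trianglefree}, where $\Gamma$ is the graph on $X_a\cup X_b\cup X_c$ that joins $X_{ij}$ completely to $X_{kl}$ whenever $i\ne k$ and $j\ne l$.
\end{itemize}
For $x\in X_i$, let $T_x$ be the set of its neighbors under (E3). Since $X_i$ is independent in $\Gamma$, the edges of $\Gamma$ that meet $X_i$ form a bipartite graph. Lemma~\ref{l:trianglefree}(i) therefore gives, for each fixed $i$:
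\begin{equation}\label{eq:rows}
\parbox{0.85\textwidth}{Given the partition, the sets $T_x$ with $x\in X_i$ are independent, and for $x\in X_{ij}$ the set $T_x$ is a $p$-random subset of $\bigcup_{l\ne j}Q_{il}$.}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Give color $j$ to the node $j$ and to all the sets $X_{ij}$ and $Z_{ij}$. No edge joins two nodes of the same color. All neighbors of a padding node have the same color, so padding nodes lie on no triangle. Apart from padding, the neighbors of a node of $Z_{il}$ lie in the independent set $X_i$, so such a node lies on no triangle either. Apart from padding, $a$ is adjacent only to $b$, $c$ and nodes of $X_a$, and $\{b,c\}$ is the only edge among these. The same holds for $b$ and $c$. Hence every triangle other than $\{a,b,c\}$ lies in $\Gamma'$.

With probability $1-o(1)$ the graph $\Gamma$ has $m\le12r$ nodes. Here $p_0=36tr/n$, so $mp_0^2=O(t^2r^3/n^2)=O(\eta^3)$ and $(t+2)p_0=o(1)$. For small $\eta$, Lemma~\ref{l:trianglefree}(ii) applies.
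\end{proof}

\subsection{Fooling a member: Proof of Proposition~\ref{prop:fool}}\label{sub:fool}
We want an impostor $y\in X_{bc}$ to gain or lose the neighbor $b$ without changing its messages to $X_{ab}$. It may compensate by changing its edges to $J_{bc}$, but not those to $J_c$, which is close to $a$. The delicate point is that the set of impostors that we allow to switch must be chosen independently of $J_c$. Otherwise this set could reveal which neighbor of $b$ is $c$. The next lemma provides this, with $W$ in the role of $J_c$: the families $\Gg_b$ do not depend on $W$.

\begin{lemma}\label{l:switch}
Let $\pi\colon2^U\to\{0,1\}^\beta$. For each $b\in U$ there is a family $\Gg_b$ of subsets of $U\setminus\{b\}$ such that the following hold.
\begin{itemize}
\item[(i)] If $b$ is uniform in $U$ and $S$ is a uniform subset of $U\setminus\{b\}$, then $\Pr[S\notin\Gg_b]\le384\,t\beta/|U|$.
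\item[(ii)] For all $b\in U$ and $W\subseteq U\setminus\{b\}$ there is a random triple $(S^0,S^1,\kappa)$ in which each of $S^0$ and $S^1$ is a uniform subset of $U\setminus\{b\}$, and $\kappa$ is a bit, independent of $S^1$, with $\Pr[\kappa=1]=1/6$. If $W$ is itself a uniform subset of $U\setminus\{b\}$, then with probability at least $1-2^{-t}$,
\[
S^1\in\Gg_b\text{ and }\kappa=1\quad\Longrightarrow\quad S^0\cap W=S^1\cap W\text{ and }\pi(S^0)=\pi(S^1\cup\{b\}).
\]
\end{itemize}
\end{lemma}
\begin{proof}
For $A\subseteq U\setminus\{b\}$, divide the sets $N\subseteq U$ into \emph{$A$-cells} according to the value of $(\pi(N),N\cap A)$. A cell is \emph{biased} if fewer than a quarter of its members omit $b$. We say that $A$ \emph{exposes} a set $S\subseteq U\setminus\{b\}$ if the $A$-cell of $S\cup\{b\}$ is biased. Let $\rho=2^{-1/t}$, so that $1-\rho\ge1/(2t)$. Let $\Gg_b$ consist of the sets $S$ that a $\rho$-random $A\subseteq U\setminus\{b\}$ exposes with probability at most $1/16$.

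(i) Let $N$ be a uniform subset of $U$, and let $N_u$ indicate whether $u\in N$. In a biased cell $N_b$ has entropy less than $5/6$. So for fixed $b$ and $A$, the cell of $N$ is biased with probability at most $6I(N_b;\pi(N)\mid N\cap A)$. Conditioning on $b\in N$ at most doubles this probability. The bits $N_u$ are independent, and therefore
\[
\sum_{u\in U\setminus A}I(N_u;\pi(N)\mid N\cap A)\le\beta .
\]
Now let $b$ be uniform and let $A$ be $\rho$-random. Given $A$, the element $b$ is uniform in $U\setminus A$. The size of $U\setminus A$ is $1+\mathrm{Bin}(|U|-1,1-\rho)$, so $\Ex[1/|U\setminus A|]\le1/((1-\rho)|U|)\le2t/|U|$. Hence $A$ exposes a uniform $S$ with probability at most $24t\beta/|U|$. Markov's inequality gives (i).

(ii) Draw independent $\rho$-random sets $A_1,\dots,A_t\subseteq U\setminus\{b\}$, conditioned on $A_1\cap\dots\cap A_t=W$. Call a set $S$ \emph{movable} if at most $t/2$ of the $A_j$ expose it. When $W$ is uniform, the $A_j$ are unconditionally independent and $\rho$-random, because $\rho^t=1/2$. In that case any fixed $S\in\Gg_b$ fails to be movable with probability at most $2^t16^{-t/2}=2^{-t}$.

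Fix $W$ and the $A_j$, and consider one $W$-cell. Suppose that it has $n_0$ members that omit $b$, and $n_1$ members of the form $S\cup\{b\}$ with $S$ movable. For each $j$ the cell is a union of $A_j$-cells. So it has at most $3n_0$ members $S\cup\{b\}$ such that $A_j$ does not expose $S$. Summing over $j$ gives $n_1t/2\le3n_0t$, that is, $n_1\le6n_0$.

Now draw $S^1$ and $\kappa$ independently, with the required laws. If $S^1$ is movable and $\kappa=1$, let $S^0$ be uniform among the members of the $W$-cell of $S^1\cup\{b\}$ that omit $b$. This gives each possible value of $S^0$ probability $\frac{n_1}{6n_0}2^{-(|U|-1)}\le2^{-(|U|-1)}$. In the remaining case we can therefore draw $S^0$ from a distribution that makes its overall law uniform. The implication can fail only if $S^1\in\Gg_b$ is not movable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fool}]
The proof has four steps.

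\medskip\noindent\emph{Step 1: two states for each impostor.}
We generate $G_r$ as follows. First draw the partition and the edges (E3). For $y\in X_{bc}$ and $N\subseteq U=P_{bc}\cup\{b\}$, define
\[
\pi_y(N)=\bigl(m_{y\to x}(T_y\cup N)\bigr)_{x\in T_y\cap X_{ab}} .
\]
Apply Lemma~\ref{l:switch} to $\pi_y$ with $W=J_c$, and draw a triple $(S_y^0,S_y^1,\kappa_y)$, independently for each $y$. Call $y$ \emph{good} if $S^1_y$ lies in the family $\Gg_b$ obtained from $\pi_y$. Call $y$ \emph{free} if it is good and $\kappa_y=1$. An independent fair coin then gives $y$ one of the two neighborhoods
\[
N_y^0=T_y\cup S^0_y,\qquad N_y^1=T_y\cup S_y^1\cup\{b\}.
\]
Do the same for $X_{cb}$, with $b$ and $c$ exchanged. Draw all remaining edges as in (E1) and (E2). Since $S_y^0$ and $S^1_y$ are both uniform, the result has the distribution of $G_r$.

Given $b$, $X_{bc}$, $X_{ab}$, $P_{bc}$ and the sets $T_y$ for $y\in X_{bc}$, the set $J_c$ is a uniform subset of $P_{bc}$, by~(\ref{eq:rows}). So Lemma~\ref{l:switch}(ii) and a union bound show that, with probability at least $1-2/n$, the following statement holds together with its mirror image for $X_{cb}$:
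\begin{equation}\label{eq:safe}
\parbox{0.85\textwidth}{For every free $y\in X_{bc}$ we have $N^0_y\triangle N^1_y\subseteq J_{bc}\cup\{b\}$, and $y$ sends the same first-round messages to $X_{ab}$ in both states.}
\end{equation}

\medskip\noindent\emph{Step 2: the second graph.}
Let $Y=X_{bc}\cup\{c\}$, and let $R$ be the set of free nodes of $X_{bc}$. Let $F$ be the response function in which $\mu_y=m_{y\to b}(N_y^1)$ for $y\in X_{bc}$, while $c$ and the neighbors of $b$ outside $Y$ send their actual messages. Neither $F$ nor $R$ depends on the coins of the nodes of $X_{bc}$. Hence $c$ is forced in $\xi=\N(b)\cap Y$ with probability $\Ex[\psi(F,R,c)]$.

Suppose that (\ref{eq:safe}) holds and $c$ is not forced, and that the mirror images of both statements hold. There is then a set $\xi^*$ with $c\notin\xi^*$, $F(\xi^*)=F(\xi)$ and $\xi^*\triangle\,\xi\subseteq R\cup\{c\}$. We build a graph $G^*$ by deleting $\{b,c\}$, switching the state of every node of $(\xi^*\triangle\,\xi)\setminus\{c\}$, and making the corresponding switches in $X_{cb}$. By (\ref{eq:safe}), neighborhoods change only at $b$, at $c$, at switched nodes and in $J_{bc}\cup J_{cb}$. We claim that $a$ has the same view in $G^*$ as in $G_r$.
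\begin{itemize}
\item A node of $J_a\cup X_a$ keeps its neighborhood. It is not adjacent to $b$, to $c$ or to $J_{bc}\cup J_{cb}$. It can be adjacent to $X_{bc}$ only if it lies in $X_{ab}$, and to $X_{cb}$ only if it lies in $X_{ac}$. By~(\ref{eq:safe}) it receives the same first-round messages as before. So both of its messages to $a$ are unchanged.
\item The neighbors of $b$ outside $Y$ lie in $\{a\}\cup J_b\cup X_{ba}$ and keep their neighborhoods. Its neighbors in $Y$ are the nodes $y\in\xi^*$, and each of them has neighborhood $N_y^1$. So $b$ sends $F(\xi^*)=F(\xi)$ to $a$. The same argument applies to $c$.
\end{itemize}
By Proposition~\ref{prop:unique}, the only edge of $G_r$ inside $\N(a)$ is $\{b,c\}$, and no edge has been added there. So $a$ lies on no triangle of $G^*$ and does not accept. Consequently
\begin{equation}\label{eq:accept}
\Pr[a\text{ accepts}]\le 2/n+2\,\Ex[\psi(F,R,c)].
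\end{equation}

\medskip\noindent\emph{Step 3: an ideal view in which $c$ is an impostor.}
Let $\Dd$ consist of the nodes $a$ and $b$, the pairwise disjoint sets
\[
Y,\quad X_{ba},\quad J_b,\quad Q_{ba},\quad Q_{bb},\quad Q_{bc},\quad P_{ba},\quad P_{bc},
\]
the sets $X_{ab}$ and $\N(a)\cap X_a$, and the neighborhoods of all nodes of $X_{ba}\cup J_b$. A node of $J_b$ is adjacent to $b$ and to a uniform subset of $Q_{bb}$. Together with (\ref{eq:rows}), this shows the following. Given the partition, these neighborhoods and the triples $(T_y,S^1_y,\kappa_y)$ for $y\in X_{bc}$ are independent of each other and of the edges at $a$ and $c$, and their laws depend only on $b$ and the pools $Q_{bl}$ and $P_{bj}$. In particular they reveal nothing about how the pools are subdivided.

Hence $c$ is uniform in $Y$ given $\Dd$. Given $\Dd$ and $c$, the following objects are independent:
\begin{itemize}
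\item the triples $(T_y,S^1_y,\kappa_y)$ for $y\in Y\setminus\{c\}$, each made of a $p$-random subset of $Q_{ba}\cup Q_{bb}$, a uniform subset of $P_{bc}$ and a bit of mean $1/6$, all independent;
\item the sets $J_a$ and $J_c$, which are uniform subsets of $P_{ba}$ and $P_{bc}$ respectively;
\item the set $T_c=\N(c)\cap X_c$, which is the union of a $p$-random subset of $Q_{ba}$ and an independent $\frac{p}{1-2p}$-random subset of $Q_{bb}\setminus X_{ab}$.
\end{itemize}
The last two rates are $\frac{\alpha/2}{1/18}$ and $\frac{\alpha/2}{1/18-\alpha}$.

Obtain $\tilde T_c$ from $T_c$ by independently deleting each element of $T_c\cap Q_{bb}$ with probability $2p$ and adding each element of $X_{ab}$ with probability $p$. Let $\kappa_c$ be a fresh bit of mean $1/6$. Given $\Dd$ and $c$, the triple $(\tilde T_c,J_c,\kappa_c)$ has exactly the same law as the other triples. We use it to define $\pi_c$, and to declare $c$ good or free, by the rules of Step~1. Let $\tilde R$ be the set of free nodes of $Y$, so that $\tilde R\setminus\{c\}=R$. Let $\tilde F$ be obtained from $F$ by replacing the messages from $a$ and $c$ to $b$ with
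\[
m_{a\to b}(\N(a)\setminus\{c\})\qquad\text{and}\qquad m_{c\to b}(\tilde T_c\cup J_c\cup\{b\}).
\]
The pair $(\tilde F,\tilde R)$ is determined by $\Dd$, $J_a$ and the family of triples indexed by $Y$. Given all these data, $c$ is still uniform in $Y$. Since $|Y|=1+\mathrm{Bin}(n-3,\alpha)$, Lemma~\ref{l:forced} yields
\[
\Ex\bigl[\psi(\tilde F,R,c)\,\mathbf 1_{c\text{ is free}}\bigr]\le\Ex\!\left[\frac{2(B_1+B_2)}{|Y|}\right]=O\!\left(\frac{B_1+B_2}{r}\right).
\]
The bit $\kappa_c$ is independent of $\psi(\tilde F,R,c)$ and of whether $c$ is good. So replacing ``free'' by ``good'' multiplies the left-hand side by $6$.

It remains to bound the probability that $c$ is not good. Except with probability $e^{-\Omega(n)}$, both $P_{ba}$ and $P_{bc}$ have at least $n/10$ elements; we absorb this error here and in Step~4. The function $\pi_c$ is determined by $c$, $\tilde T_c$, $X_{ab}$ and $U=P_{bc}\cup\{b\}$. Given these, $b$ is uniform in $U$, and $J_c$ is a uniform subset of $U\setminus\{b\}$. The output of $\pi_c$ has $|\tilde T_c\cap X_{ab}|\cdot B_1$ bits, and $\Ex|\tilde T_c\cap X_{ab}|\le\alpha pn=9r^2/n$. By Lemma~\ref{l:switch}(i), $c$ fails to be good with probability $O(r^2B_1\log n/n^2)$. Since $\min\{1,x\}\le\sqrt x$, we conclude that
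\begin{equation}\label{eq:ideal}
\Ex[\psi(\tilde F,R,c)]=O\!\left(\frac{B_1+B_2}{r}+\frac{r\sqrt{B_1\log n}}n\right).
\end{equation}

\medskip\noindent\emph{Step 4: the real view is close to the ideal one.}
Condition on $\Dd$, $c$, $T_c$, $\tilde T_c$ and the triples $(T_y,S^1_y,\kappa_y)$ for $y\in X_{bc}$. Then $\psi(F,R,c)$ and $\psi(\tilde F,R,c)$ are given by one and the same $[0,1]$-valued function of the two messages that $a$ and $c$ send to $b$. These messages depend only on $J_a$ and on $J_c$ respectively, which are still independent and uniform. Therefore
\[
\Ex[\psi(F,R,c)]\le\Ex[\psi(\tilde F,R,c)]+\Ex[d_1+d_2+d_3],
\]
where $d_1,d_2,d_3$ are the total variation distances, over the choice of $J_a$ or $J_c$, between
\[
\begin{array}{llll}
d_1: & m_{a\to b}(\N(a)) &\text{and}& m_{a\to b}(\N(a)\setminus\{c\}),\\[2pt]
d_2: & m_{c\to b}(T_c\cup J_c\cup\{a,b\}) &\text{and}& m_{c\to b}(T_c\cup J_c\cup\{b\}),\\[2pt]
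d_3: & m_{c\to b}(T_c\cup J_c\cup\{b\}) &\text{and}& m_{c\to b}(\tilde T_c\cup J_c\cup\{b\}).
\end{array}
\]
Each distance depends on only a part of the conditioned data, and we bound its expectation with Lemma~\ref{l:noise}. Given $a$, $b$, $\N(a)\cap X_a$ and the set $P_{ba}\cup\{c\}$, the node $c$ is uniform in that set. Hence $\Ex[d_1]=O(\sqrt{B_1/n})$. Given $b$, $c$, $T_c$ and the set $P_{bc}\cup\{a\}$, the node $a$ is uniform in that set. Hence $\Ex[d_2]=O(\sqrt{B_1/n})$.

For $d_3$, let $E=T_c\triangle\tilde T_c$. Given only $a,b,c$, each other node independently falls in one of $P_{bc}$, $T_c\cap\tilde T_c$, $T_c\setminus\tilde T_c$ and $\tilde T_c\setminus T_c$, or in none of them. It falls in $T_c\setminus\tilde T_c$ with probability $(\alpha/2)\cdot2p=\alpha p$, and in $\tilde T_c\setminus T_c$ with the same probability $\alpha p$. Now condition also on $T_c\cap\tilde T_c$, on $P_{bc}\cup E$ and on $|E|$. Then $E$ is a uniformly random subset of $P_{bc}\cup E$ of the given size, $z=T_c\cap E$ is a uniform subset of $E$, and $\tilde T_c\cap E=E\setminus z$. This is the setting of Lemma~\ref{l:noise}. As $\Ex|E|\le18r^2/n$, Jensen's inequality gives $\Ex[d_3]=O(r\sqrt{B_1}/n)$.

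Since $r\ge\sqrt n$, all three expectations are $O(r\sqrt{B_1}/n)$. Combining this with (\ref{eq:accept}) and (\ref{eq:ideal}) proves the proposition.
\end{proof}

The same graphs say something about the trade-off behind the exponent $2/3$. Call a triangle \emph{$\varepsilon$-light} if each of its edges lies in fewer than $n^\varepsilon$ triangles. Proposition~3 of~\cite{IL17} reports each such triangle with constant probability, at cost $\tilde O(n^{1-\varepsilon}+n^{(1+\varepsilon)/2})$. With $h=n^\varepsilon$, the algorithm of Subsection~\ref{sub:finding} does this with $B_1=O(n^{1-\varepsilon})$ and $B_2=O(n^{(1+\varepsilon)/2}\log n)$. In the range where the second term dominates, it cannot be reduced by a polynomial factor.

\begin{proposition}\label{prop:tradeoff}
Fix $1/3<\varepsilon<1$ and $\delta>0$. Consider a two-round algorithm in which nodes report only true triangles that contain them, and in which each $\varepsilon$-light triangle is reported with probability at least $\delta$. If $B_1=O(n^{1-\varepsilon})$, then $B_2=\Omega(n^{(1+\varepsilon)/2}/\sqrt{\log n})$.
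\end{proposition}
\begin{proof}
By Proposition~\ref{prop:unique}, the triangle $\{a,b,c\}$ of $G_r$ is always $\varepsilon$-light. Take $r=\eta' n^{(1+\varepsilon)/2}/\sqrt{\log n}$ for a small constant $\eta'>0$. Then $B_1=o(r)$, and Proposition~\ref{prop:fool} gives $\delta\le O(B_2/r)+O(\eta')+o(1)$.
\end{proof}

\end{document}
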